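# Near-Optimal Error of Sum-Based Defenses in Federated Learning: One Round, Convex Checks and Fewer Agents than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust learning rate defends federated learning against backdoors using only the sum of the agents' updates and the sum of their signs. We ask how well any defense of this kind can do. Each agent encodes its update as a vector of $s$ real numbers, a convex constraint is checked on that vector, and the server sees only the sum. We study one round with a public encoding, Gaussian honest updates in $d$ dimensions, $n\le d$ agents, and an omniscient adversary who controls a constant fraction of the agents, at most $1/8$. For every length $d\le s\le nd$, we show that the best possible aggregation error is $d/\sqrt s$, up to a factor $d^{o(1)}$. Thus messages of nearly linear length cannot escape the $\sqrt d$ error of per-dimension rules, and the optimal error requires a sum nearly as long as all the updates together. The proof rests on a result about arbitrary norms. Let $n\le s$ independent vectors with known laws lie in the unit ball of an $s$-dimensional space. Then their average can be recovered to constant accuracy from separate summaries that carry $s^{1+o(1)}$ nats of information in total.

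## 1 Introduction

In *federated learning* (FL), a server trains a model by aggregating updates that agents compute on private data (McMahan et al. 2017). Corrupt agents can use their updates to plant a *backdoor*, which changes the model's response to a trigger (Bagdasaryan et al. 2020).

Ozdayi, Kantarcioglu and Gel (2021) proposed the *robust learning rate* (RLR) as a lightweight defense. It reverses the averaged update in each dimension where the agents' signs do not agree strongly enough. The server needs just $2d$ sums for a model with $d$ parameters, and never has to look at an individual update.

Standard rules that treat each dimension separately have an error that grows like $\sqrt d$. Estimators that inspect all the updates jointly do much better. It is natural to hope that a better vote would combine the two advantages. Agents could vote on nonlinear features of their updates, and the server could enforce a carefully chosen norm bound.

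In this work, we determine what such changes can achieve in one round. We assume Gaussian honest updates, a public encoding, a common convex check, an omniscient adversary controlling a constant fraction of the agents, and $n\le d$ agents. The last condition is the usual one in FL. For sums of length $d\le s\le nd$, we prove that the optimal error is $d^{1\pm o(1)}/\sqrt s$.

Up to factors $d^{o(1)}$, reducing the $\sqrt d$ error by a factor $\alpha$ therefore requires messages $\alpha^2$ times longer. The bound is attained by giving each agent its own $s/n$ coordinates. So under attack, adding the agents' messages together saves almost nothing.

Section 2 reviews earlier work, and Section 3 gives the model and the two theorems. Section 4 discusses their scope and Section 5 concludes. The proofs are in the appendices.

## 2 Background

**Federated Learning with Secure Sums.** In one round, agent $k$ computes an update $\Delta_k\in\mathbb R^d$, and the server adds an aggregate $\hat\mu$ to the model. Secure aggregation reveals only the sum of the agents' messages (Bonawitz et al. 2017). It can be combined with proofs that each message satisfies an $L_2$ or $L_\infty$ bound (Lycklama et al. 2023; Bell et al. 2023).

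**Backdoors and Aggregation Error.** Let $\mu$ be the mean honest update. In a linear model, using $\hat\mu$ instead of $\mu$ changes the response to an additive trigger $\tau$ by $\langle\hat\mu-\mu,\tau\rangle$. The largest change over unit triggers is the Euclidean distance $|\hat\mu-\mu|$. This is the quantity we study.

**Robust Aggregation Methods.** Clipped averaging (Sun et al. 2019), sign aggregation (Bernstein et al. 2019) and RLR can all be computed from $O(d)$ sums. The estimators of Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016) avoid a bias polynomial in $d$, but they process the individual samples adaptively. Diakonikolas et al. (2022) reduce the memory to nearly linear size, again using adaptive stages.

**Earlier Lower Bounds.** Cheu, Smith and Ullman (2021) and Asi et al. (2024) prove that private protocols are vulnerable to manipulation. Those arguments use differential privacy, which we do not assume.

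The closest results are the communication lower bounds of Zhang et al. (2013) and Braverman et al. (2016). They show that estimating a Gaussian mean from $V$ bits in total gives error of order at least $d/\sqrt V$, for $V\ge d$. Our agents send $ns\ge nd$ real numbers, so these bounds do not apply directly. Indeed, without an attack, $d$ sums already give the optimal error $\sqrt{d/n}$. We show that an attack reduces a sum of length $s$ to about $s$ bits of ordinary communication. Our last step is then the data processing argument of those papers.

## 3 Sum-Based Defenses

**Definition.** A *sum-based defense of length $s$* consists of:

- a compact convex set $K\subset\mathbb R^s$ of valid messages;
- encoders $\phi_1,\dots,\phi_n:\mathbb R^d\to K$, which may use private randomness;
- a decoder $\psi:\mathbb R^s\to\mathbb R^d$.

An honest agent sends $\phi_k(\Delta_k)$, and the server applies $\psi$ to the sum of all messages. The defense may be drawn at random, but it is announced before the messages are sent. We place no limit on precision or computation.

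For example, RLR with clipping has $s=2d$. Each agent sends its clipped update and its sign vector, and $K$ is the product of a ball and a cube.

**Optimal Error.** We make three assumptions.

**Assumption 1.** Honest updates are independent with law $\mathcal N(\mu,I_d)$, for an unknown $\mu\in[-1,1]^d$.

**Assumption 2.** An unknown set of $f=\varepsilon n$ agents is corrupt, where $1\le f\le n/8$. They know $\mu$ and the honest messages, and may send any points of $K$.

**Assumption 3.** $n\le d\le s\le nd$, and $d$ exceeds an absolute constant.

Let $Y$ be the sum of the honest messages. A defense has *error at most $b$* if, for every $\mu$ and every corrupt set, with probability at least $0.9$,
$$|\psi(Y+a)-\mu|\le b\qquad\text{for all }a\in fK.$$
Let $\mathcal E$ be the infimum of such $b$ over all defenses of length $s$. Throughout, $c$ and $C$ denote positive absolute constants, and
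$$\Lambda=\exp\big(C_0\sqrt{\log d\,\log\log d}\big)=d^{o(1)}$$
for a sufficiently large absolute constant $C_0$.

**Theorem 1** (Optimal Error). *Under Assumptions 1–3,*
$$\frac{c\,\varepsilon^2}{\Lambda}\cdot\frac d{\sqrt s}\ \le\ \mathcal E\ \le\ C\sqrt{\log d}\cdot\frac d{\sqrt s}.$$

For fixed $\varepsilon$, every defense of length $d^{1+o(1)}$ thus has error $d^{1/2-o(1)}$. Reaching error $O(\sqrt{d/n})$ requires length $nd^{1-o(1)}$.

**Summarizing a Sum in an Arbitrary Norm.** Let $\|\cdot\|$ be the norm with unit ball $K-K$. If two honest sums are within distance $f$, the adversary can make them look identical. We therefore need to know how much a sum reveals at resolution $\varepsilon n$.

If $n\gg s/\varepsilon^2$, John's theorem shows that at this resolution the sum equals its expectation. When $n\le s$ this is false, and individual messages may be readable from the sum. The next theorem bounds what can be read.

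A *summary* of a random variable is the output of a Markov kernel applied to it with fresh randomness. We write $I$ for mutual information in nats.

**Theorem 2** (Summaries). *Let $d$ exceed an absolute constant, and let $n\le d$, $s\le d^2$, $1/(20d)\le\delta\le1$ and $0\le\gamma\le\delta^2/\Lambda$. Let $g,z_1,\dots,z_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and put $x_k=\gamma g+\sqrt{1-\gamma^2}\,z_k$. Let $\xi_k$ be a summary of $x_k$ with values in a compact convex set $K\subset\mathbb R^s$. Then there are summaries $Q_k$ of $\xi_k$ such that*
$$\sum_k I(\xi_k;Q_k)\le\frac{\Lambda s}{\delta^4},\qquad \mathbb E\Big\|\sum_k\big(\xi_k-\mathbb E[\xi_k\mid Q_k]\big)\Big\|\le\delta n .$$

The case $\gamma=0$ covers arbitrary independent vectors in $K$. Quantizing each vector separately can cost on the order of $ns$ nats, so the theorem removes the factor $n$ for every norm. For $\gamma>0$, it is essential that the kernels do not depend on $g$, which plays the role of the unknown mean.

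**Outline of the Proof.** We choose summaries that balance their information against the log-determinant of the remaining covariance. Any further summary can then explain only a little variance per nat.

Suppose the remaining sum were still large. We show that a few quantized sums with random signs would then yield an efficient further summary, which is a contradiction. That summary initially depends on $g$, and a polynomial argument removes the dependence.

The potential is in the spirit of the measure decompositions of Eldan (2020). The geometric tools are the inequalities of Pisier and Sudakov. The last step adapts the polynomial method for small error probabilities and for communication problems (Buhrman et al. 1999; Razborov 2003).

## 4 Discussion

Theorem 1 covers every choice of votes, thresholds, norms and decoders within our definition. A substantially better defense must leave that definition. It could use several adaptive rounds on the same mean, a nonconvex validity proof, different checks for different agents, or randomness revealed after agents commit to their updates. We prove nothing about these options.

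The result has four further limits.

- The dependence on $\varepsilon$ is not tight.
- Because of $\Lambda$, the bound is asymptotic. For fixed $\varepsilon$, it exceeds the sampling error $\sqrt{d/n}$ only when $nd/s\gg\Lambda^2$.
- The adversary is not computationally bounded.
- We measure aggregation error, and make no claim about backdoor accuracy in a particular neural network.

## 5 Conclusion

We determined, up to $d^{o(1)}$, the optimal error of public one-round sum-based defenses with convex checks, for Gaussian updates, a constant corrupt fraction and fewer agents than parameters. In this setting, no redesign of the vote that keeps messages of nearly linear length can improve the exponent of the $\sqrt d$ error. Whether the same law holds for the total length of many adaptive rounds is a natural next question.

## Appendix A: Proof of Theorem 2

### A.1 Preliminaries

Put $\ell=\log d$. The case where $K$ is a point is trivial. Otherwise we pass to its affine hull, which can only lower $s$, and assume that $K$ has nonempty interior. Let $B=K-K$, with polar $B^\circ$ and dual norm $\|\cdot\|_*$. Below, $\sigma$ is a vector of independent uniform signs and $G$ is a standard Gaussian vector.

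We use the following standard facts. For F1–F4, see Pisier (1989) and Ledoux and Talagrand (1991).

**F1 (John).** There is a Euclidean norm with $\|y\|\le|y|_0\le\sqrt s\,\|y\|$. Its dual satisfies $|a|_0\le\|a\|_*$.

**F2 (Pisier).** If $a(\sigma)\in B^\circ$ and $b_k=\mathbb E[\sigma_ka(\sigma)]$, then $\big(\mathbb E\|\sum_k\sigma_kb_k\|_*^2\big)^{1/2}\le C\log(s+1)$. The same holds with standard Gaussians in place of signs. We fix $w=C\ell\ge1$ that bounds the right side.

**F3 (Sudakov).** An $\eta$-separated subset of a set $S$ in Euclidean space has at most $\exp(C\omega^2/\eta^2)$ points, where $\omega=\mathbb E\sup_{y\in S}\langle y,G\rangle$.

**F4.** For $V=\sum_k\sigma_kb_k$ and real numbers $c_k$,
$$\Pr(\|V\|_*>t)\le2e^{-t^2/(32\mathbb E\|V\|_*^2)},\qquad \mathbb E\Big\|\sum_k c_k\sigma_kb_k\Big\|_*\le\max_k|c_k|\;\mathbb E\|V\|_* .$$

**F5.** For probability measures $P,P'$ and an event $E$, we have $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$.

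**F6.** Let $\mathbb E_t$ denote expectation when $x,g$ are standard Gaussian vectors with correlation $t$ in each coordinate. For bounded Hilbert-valued functions $U,V$, the function $t\mapsto\mathbb E_t\langle U(x),V(g)\rangle$ extends analytically to the unit disc, with modulus at most $\sup|U|\sup|V|$. This follows from its Hermite expansion $\sum_\alpha t^{|\alpha|}\langle\hat U_\alpha,\hat V_\alpha\rangle$.

### A.2 Removing the Dependence on $g$

**Lemma 1.** *Let $H$ be analytic on the unit disc. Suppose that $|H|\le e^p$ there, with $p\ge0$, and that $|H|\le1$ on $(-1,1)$.*

*(i) For $|z|\le1/2$, we have $\log|H(z)|\le2p|z|$.*

*(ii) Suppose also that $|H|\le e^{-j}$ on $[-t_0,t_0]$, where $j\ge0$ and $0<t_0\le1/2$. Then for $0\le\gamma\le1/8$,*
$$\log|H(\gamma)|\le8p\gamma-\frac{j\log2}{\log(1/t_0)}.$$

**Proof.** (i) In the upper half-disc, the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+z}{1-z}$. This is at most $2|z|$ for $|z|\le1/2$. Apply the maximum principle to $\log|H|$, and argue in the same way in the lower half-disc.

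(ii) We may assume $\gamma>t_0$. Consider $H(t_0(\zeta+1/\zeta)/2)$ on the annulus $1\le|\zeta|\le R$, where $R=4\gamma/t_0$. Its log-modulus is at most $-j$ on the inner circle. By (i), it is at most $8p\gamma$ on the outer circle.

The point $\gamma$ corresponds to a real $\zeta\in[1,R/2]$. Hadamard's three-circle theorem therefore gives the inner circle a weight of at least $\log2/\log R\ge\log2/\log(1/t_0)$. ∎

**Lemma 2.** *Let $0<\nu<1$ and $0\le\gamma\le c\nu^2/\ell^2$, with $c$ sufficiently small. Let $x,g\in\mathbb R^d$ be standard Gaussian vectors with correlation $\gamma$, and let $D\in B$ be a summary of $x$.*

*(i) If $\mathbb ED=0$, then $\mathbb E\|\mathbb E[D\mid g]\|\le\nu$.*

*(ii) Let $b\in B^\circ$ be jointly distributed with $(D,g)$, and let $h=I(D;b\mid g)<\infty$. Then $D$ has a summary $M$, with values in the support of $b$, such that*
$$I(D;M)\le C\ell(h+1)/\nu,\qquad\mathbb E\langle b,D\rangle\le\mathbb E\langle M,D\rangle+3\nu .$$

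**Proof.** (i) Let $a(g)\in B^\circ$ be a norming functional of $\mathbb E[D\mid g]$. Put $H(t)=\mathbb E_t\langle a(g),D\rangle$, keeping the kernel from $x$ to $D$ fixed. Then $H(0)=0$ and $|H|\le1$ on $(-1,1)$. By F1 and F6, $|H|\le\sqrt s\le e^\ell$ on the disc.

Lemma 1 gives $|H|\le e$ for $|z|\le1/(2\ell)$. The Schwarz lemma then gives $H(\gamma)\le2e\ell\gamma\le\nu$.

(ii) Let $\pi$ be the law of $b$, and $\pi_g$ its conditional law given $g$. Put $J=C_1\ell(h+1)/\nu$, with $C_1$ a large constant. For $y\in B$, define
$$\theta(y)=\inf\big\{\theta:\ \pi\{a:\langle a,y\rangle>\theta\}\le e^{-J}\big\}\in[-1,1].$$
Given $D$, draw $M$ from $\pi$ conditioned on $\langle M,D\rangle\ge\theta(D)$. This event has $\pi$-probability at least $e^{-J}$. Hence $I(D;M)\le J$ and $\mathbb E\langle M,D\rangle\ge\mathbb E\theta(D)$. It remains to prove
$$\Pr\big(\langle b,D\rangle\ge\theta(D)+\nu\big)\le\nu, \tag{1}$$
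since this gives $\mathbb E\langle b,D\rangle\le\mathbb E\theta(D)+3\nu$.

Define a law $P_t$ as follows. Draw $x,g$ with correlation $t$, draw $D$ from $x$, and draw $a\sim\pi_g$ with fresh randomness. Let $Z=\langle a,D\rangle-\theta(D)\in[-2,2]$. At $t=0$, the vector $a$ has law $\pi$ and is independent of $D$. Thus $P_0(Z>0)\le e^{-J}$.

Set $m=\lceil32J/\nu^2\rceil$ and
$$F(z)=\Pr\big(\mathrm{Bin}(m,\tfrac12+\tfrac z4)\ge m(\tfrac12+\tfrac\nu8)\big).$$
This is a polynomial of degree at most $m$, and the absolute values of its coefficients sum to at most $2^m$. It maps $[-2,2]$ into $[0,1]$. By Hoeffding's inequality, $F\le e^{-J}$ on $[-2,0]$ and $F\ge1/2$ on $[\nu,2]$.

Put $H(t)=\mathbb E_tF(Z)$. We have
$$Z^i=\big\langle(a,-1)^{\otimes i},(D,\theta(D))^{\otimes i}\big\rangle.$$
By F1 and F6, $\mathbb E_tZ^i$ extends to the disc with modulus at most $(2\sqrt s)^i$. Hence $|H|\le(4\sqrt s)^m\le\exp(CJ\ell/\nu^2)$ on the disc.

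Let $t_0=1/(2\sqrt d)$. For $|t|\le t_0$, we have $\mathbb E_0(dP_t/dP_0)^2=(1-t^2)^{-d}\le2$. Also $\mathbb E_0F(Z)^2\le2e^{-J}$. Cauchy–Schwarz gives $H(t)\le2e^{-J/2}\le e^{-J/4}$ on this interval. By Lemma 1 and the assumption on $\gamma$,
$$\log H(\gamma)\le\frac{CJ\ell\gamma}{\nu^2}-\frac{J}{8\ell}\le-\frac J{16\ell}.$$
Therefore $P_\gamma(Z\ge\nu)\le2e^{-J/(16\ell)}$.

The actual law of $(D,g,b)$ has divergence exactly $h$ from the law of $(D,g,a)$ under $P_\gamma$. Now F5 gives (1) when $C_1$ is large. ∎

### A.3 Choosing the Summaries

Set
$$W=15w\sqrt\ell,\qquad\kappa=e^{\sqrt{\ell\log\ell}},\qquad L=\big\lceil4\sqrt{\ell/\log\ell}\,\big\rceil,$$
$$\nu=\frac{\delta}{19(4W)^L},\qquad T=\frac{c_1n\nu^4}{\kappa\ell^4},$$
where $c_1$ is a small constant fixed in Lemma 4. Then $\kappa^L\ge d^4$ and $(4W)^L=\exp(O(\sqrt{\ell\log\ell}))$, so $\nu\ge d^{-2}$ for large $d$.

If $C_0$ is large, the condition on $\gamma$ in Lemma 2 holds, and $C\ell n/T\le\Lambda/\delta^4$. It therefore suffices to achieve total information $C\ell ns/T$.

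If $T<1$, let $Q_k$ be a nearest point to $\xi_k$ in a $\delta/2$-net of $K$ with at most $(1+4/\delta)^s$ points. The total information is at most $C\ell ns$, and each residual has norm at most $\delta$. So assume $T\ge1$.

For a family $Q$ of summaries, put $D_k=\xi_k-\mathbb E[\xi_k\mid Q_k]\in B$. Let $\Gamma$ be the covariance that equals $\mathrm{Id}/s$ in the Euclidean structure of F1. Define
$$\Sigma_Q=\Gamma+\frac1n\sum_k\mathbb ED_kD_k^\top,\qquad \Psi(Q)=\sum_kI(\xi_k;Q_k)+\frac nT\log\det\Sigma_Q .$$
In that structure, $\mathrm{Id}/s\preceq\Sigma_Q\preceq(s+1)\mathrm{Id}$. Choose $Q$ with $\Psi(Q)$ within $1$ of the infimum. Comparison with constant summaries gives
$$\sum_kI(\xi_k;Q_k)\le\frac{ns}T\log\big(s(s+1)\big)+1.$$
This is the required information bound. The rest of this appendix bounds $\mathbb E\|\sum_kD_k\|$.

From now on, use coordinates in which $\Sigma_Q=\mathrm{Id}$, with Euclidean norm $|\cdot|$. For $a\in B^\circ$,
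$$|a|^2=a^\top\Gamma a+\frac1n\sum_k\mathbb E\langle a,D_k\rangle^2\le2. \tag{2}$$

Let $M_k$ be any summaries of $D_k$, and replace $Q_k$ by $(Q_k,M_k)$. The information increases by at most $\sum_kI(D_k;M_k)$. Since $\log\det\Sigma\le\operatorname{tr}(\Sigma-\mathrm{Id})$, the log-determinant decreases by at least $\frac1n\sum_k\mathbb E|\mathbb E[D_k\mid Q_k,M_k]|^2$. Near-minimality and Jensen's inequality give
$$\sum_k\mathbb E\big|\mathbb E[D_k\mid M_k]\big|^2\le T\Big(1+\sum_kI(D_k;M_k)\Big). \tag{3}$$

### A.4 The Gaussian Width

**Lemma 3.** *The quantity $\Phi=\mathbb E\|G\|$ is at most $C\ell^2\sqrt T$.*

**Proof.** Let $a(G)\in B^\circ$ be the gradient of the norm at $G$, and put $A=\mathbb E[a(G)G^\top]$. This is the Hessian at $0$ of the convex function $y\mapsto\mathbb E\|y+G\|$, so it is symmetric and positive semidefinite. Also $\operatorname{tr}A=\Phi$, and (2) shows that its eigenvalues are at most $\sqrt2$. By F2,
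$$\mathbb E\sup_{y\in B}\langle Ay,G\rangle=\mathbb E\|AG\|_*\le w. \tag{4}$$
In particular, $|Ay|\le2w$ for $y\in B$.

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues in $(\lambda,2\lambda]$. Put $t=\frac1n\sum_k\mathbb E|\Pi D_k|^2$. We claim that $\lambda t\le Cw\sqrt T$, and may assume $t>0$.

Take a maximal $\eta$-separated subset of $AB$, where $\eta^2=\lambda^2t/2$. Let $M_k$ be its nearest point to $AD_k$, and put $m_k=\mathbb E[D_k\mid M_k]$. By (4) and F3, $I(D_k;M_k)\le Cw^2/\eta^2$.

Conditional expectation minimizes squared error, so $\mathbb E|A(D_k-m_k)|^2\le\eta^2$. Hence $\mathbb E|\Pi(D_k-m_k)|^2\le t/2$, and so $\frac1n\sum_k\mathbb E|m_k|^2\ge t/2$. Now (3) gives
$$\frac t2\le T\Big(1+\frac{Cw^2}{\lambda^2t}\Big).$$
Multiplying by $\lambda^2t$, which is at most $4w^2$, proves the claim.

There are $O(\ell)$ dyadic bands between $d^{-2}$ and $\sqrt2$, and the smaller eigenvalues sum to at most $1$. Thus $\operatorname{tr}A(\mathrm{Id}-\Gamma)\le C\ell w\sqrt T$. Finally, $\Gamma^2\preceq\Gamma$, so Jensen's inequality and F1 give
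$$\operatorname{tr}A\Gamma=\mathbb E\langle a(G),\Gamma G\rangle\le\mathbb E\|\Gamma G\|\le\mathbb E\|\Gamma^{1/2}G\|\le1.\qquad∎$$

### A.5 The Recursion

For $0<\rho\le\sqrt2$, define
$$\|y\|_\rho=\max\{\langle a,y\rangle:a\in B^\circ,\ |a|\le\rho\},\qquad v(\rho)=\frac1n\mathbb E\Big\|\sum_k\sigma_kD_k\Big\|_\rho .$$

**Lemma 4.** *If $c_1$ is small enough, then $v(\rho)\le4W\,v(\rho/\kappa)+8\nu$.*

**Proof.**

*Step 1: dual vectors.* Given $D_1,\dots,D_n$, let $a(\sigma)$ attain $\|\sum_k\sigma_kD_k\|_\rho$, and put $b_k=\mathbb E_\sigma[\sigma_ka(\sigma)]\in B^\circ$. The definition, Bessel's inequality and F2 give
$$\sum_k\mathbb E\langle b_k,D_k\rangle=nv(\rho),\qquad\sum_k|b_k|^2\le\rho^2,\qquad\mathbb E_\sigma\Big\|\sum_k\sigma_kb_k\Big\|_*^2\le w^2. \tag{5}$$

*Step 2: quantized signed sums.* Draw $r=\lceil4w^2\ell/\nu^2\rceil$ fresh independent sign vectors $\sigma^1,\dots,\sigma^r$, and put $V^i=\sum_k\sigma_k^ib_k$. Let $\mathcal N$ be a maximal $(\rho/\kappa)$-separated subset of $B^\circ$ in the Euclidean norm. By F3,
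$$\log|\mathcal N|\le C\kappa^2\Phi^2/\rho^2 .$$
If $\|V^i\|_*\le W$, let $\hat V^i$ be a nearest point to $V^i$ in $W\mathcal N$. Then
$$V^i-\hat V^i\in2W\{a\in B^\circ:|a|\le\rho/\kappa\}. \tag{6}$$
Otherwise, let $\hat V^i$ be a fixed point of $W\mathcal N$. By F4, this second case has probability at most $d^{-5}$.

Let $\mathcal F$ be generated by $g$, all the $\sigma^i$ and all the $\hat V^i$. Put $m_k=\mathbb E[D_k\mid\mathcal F]$ and $R_k=D_k-m_k$, so that $\|R_k\|\le2$.

Since $\hat V^i$ and $\sigma^i$ are $\mathcal F$-measurable, $\mathbb E\langle\hat V^i,\sum_k\sigma_k^iR_k\rangle=0$. By Jensen's inequality,
$$\mathbb E\Big\|\sum_k\sigma^i_kR_k\Big\|_{\rho/\kappa}\le2nv(\rho/\kappa).$$
We combine these two facts with (6). The exceptional event contributes at most $2n(n+W)d^{-5}\le\nu n$, so
$$\mathbb E\Big\langle V^i,\sum_k\sigma_k^iR_k\Big\rangle\le4Wnv(\rho/\kappa)+\nu n. \tag{7}$$

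*Step 3: averaging over the signs.* We have the identity
$$\frac1r\sum_i\Big\langle V^i,\sum_k\sigma_k^iR_k\Big\rangle=\sum_k\langle b_k,R_k\rangle+\sum_k\Big\langle\sum_{j\ne k}c_{jk}b_j,\,R_k\Big\rangle,$$
where $c_{jk}=\frac1r\sum_i\sigma_j^i\sigma_k^i$. For fixed $k$, the coefficients $c_{jk}$ with $j\ne k$ are independent and symmetric. They are independent of the vectors $b_j$ and are subgaussian with variance proxy $1/r$. By F4 and (5),
$$\mathbb E\Big\|\sum_{j\ne k}c_{jk}b_j\Big\|_*\le w\sqrt{2\log(2n)/r}\le\nu .$$
Together with (5) and (7), this gives
$$nv(\rho)\le\sum_k\mathbb E\langle b_k,m_k\rangle+4Wnv(\rho/\kappa)+3\nu n. \tag{8}$$

*Step 4: producing further summaries.* Put $u=\rho/\sqrt{\nu n}$. By (5), at most $\nu n$ indices have $|b_k|>u$. Define
$$\tilde b_k=\mathbb E\big[b_k\mathbf 1\{|b_k|\le u\}\mid\mathcal F\big].$$
Then $\tilde b_k\in B^\circ$, $|\tilde b_k|\le u$, and
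$$\sum_k\mathbb E\langle b_k,m_k\rangle\le\sum_k\mathbb E\langle\tilde b_k,D_k\rangle+\nu n. \tag{9}$$

The $D_k$ are independent given $g$, and the signs are independent of $(g,D_1,\dots,D_n)$. Therefore
$$\sum_kI(D_k;\tilde b_k\mid g)\le I\big(D_1,\dots,D_n;(\sigma^i,\hat V^i)_{i\le r}\mid g\big)\le r\log|\mathcal N| .$$
Apply Lemma 2(ii) for each $k$. It gives summaries $M_k$ of $D_k$ with $|M_k|\le u$ and total information at most $C\ell(n+r\log|\mathcal N|)/\nu$. They satisfy
$$\sum_k\mathbb E\langle\tilde b_k,D_k\rangle\le\sum_k\mathbb E\langle M_k,D_k\rangle+3\nu n. \tag{10}$$

Now $\mathbb E\langle M_k,D_k\rangle\le u\,\mathbb E|\mathbb E[D_k\mid M_k]|$. By Cauchy–Schwarz, (3) and Lemma 3,
$$\Big(\frac1n\sum_k\mathbb E\langle M_k,D_k\rangle\Big)^2\le\frac{u^2T}{n}\cdot\frac{C\ell}{\nu}\Big(n+\frac{r\kappa^2\Phi^2}{\rho^2}\Big)\le C\Big(\frac{\ell T}{n\nu^2}+\frac{\ell^8\kappa^2T^2}{n^2\nu^4}\Big).$$
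By the definition of $T$, this is at most $\nu^2$ when $c_1$ is small. Combining it with (8)–(10) proves the lemma. ∎

### A.6 Completing the Proof

Since $\sum_k\mathbb E|D_k|^2\le ns$, we have $v(\rho)\le\rho\sqrt{s/n}\le\rho d$. Hence $v(\sqrt2\,\kappa^{-L})\le\nu$. Applying Lemma 4 a total of $L$ times gives $v(\sqrt2)\le9(4W)^L\nu$.

By (2), $\|\cdot\|_{\sqrt2}=\|\cdot\|$. Symmetrization conditional on $g$, followed by Lemma 2(i), yields
$$\mathbb E\Big\|\sum_kD_k\Big\|\le2nv(\sqrt2)+\sum_k\mathbb E\|\mathbb E[D_k\mid g]\|\le\big(18(4W)^L+1\big)\nu n\le\delta n.\qquad∎$$

## Appendix B: Proof of Theorem 1

### B.1 Lower Bound

Consider a defense with error at most $b$, and fix the corrupt set. Put
$$\delta=\frac\varepsilon{20},\qquad\beta=\frac{\delta^2}\Lambda\sqrt{\frac ds},\qquad\mu=\beta g,\quad g\sim\mathcal N(0,I_d).$$
For large $d$, we have $\mu\in[-1,1]^d$ with probability at least $0.95$. We can therefore fix the public randomness so that, with probability at least $0.85$,
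$$|\psi(Y+a)-\mu|\le b\qquad\text{for all }a\in fK. \tag{11}$$

The vectors $x_k=\Delta_k/\sqrt{1+\beta^2}$ have correlation $\gamma\le\beta\le\delta^2/\Lambda$ with $g$. Apply Theorem 2 to the honest messages $\xi_k=\phi_k(\Delta_k)$. Let $Q$ be the list of summaries, and put $\hat Y=\sum_k\mathbb E[\xi_k\mid Q_k]$. By Markov's inequality, with probability at least $0.9$,
$$\|Y-\hat Y\|\le f/2. \tag{12}$$

Draw $(\mu',Y')$ as a conditionally independent copy of $(\mu,Y)$ given $Q$. With probability at least $1/2$, both copies satisfy (11) and (12). In that case $Y-Y'\in f(K-K)$, so $Y+a=Y'+a'$ for some $a,a'\in fK$. The decoder gives the same output on these two attacked sums. Hence
$$\Pr(|\mu-\mu'|\le2b)\ge1/2. \tag{13}$$

For each $k$, we can write $g=\gamma x_k+\sqrt{1-\gamma^2}\,z$, where $z$ is standard Gaussian and independent of $(x_k,Q_k)$. The entropy power inequality, with $\mathsf h$ denoting differential entropy, gives
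$$\mathsf h(g\mid Q_k)\ge\gamma^2\,\mathsf h(x_k\mid Q_k)+(1-\gamma^2)\,\mathsf h(z).$$
Equivalently, $I(g;Q_k)\le\gamma^2I(x_k;Q_k)$. The summaries are independent given $g$, so
$$I(\mu;\mu')\le I(g;Q)\le\gamma^2\sum_kI(\xi_k;Q_k)\le\beta^2\Lambda s/\delta^4\le d .$$

If $\mu$ and $\mu'$ were independent, the event in (13) would have probability at most $(Cb/(\beta\sqrt d))^d$. This follows by multiplying the volume of the ball by the maximum Gaussian density. Now F5 gives
$$\frac d2\log\frac{\beta\sqrt d}{Cb}\le d+\log2 .$$
Thus $b\ge c\beta\sqrt d$, which is the stated lower bound.

### B.2 Upper Bound

If $s\le C\,d\log d$, the output $0$ has error at most $\sqrt d$, which suffices. Otherwise put $m=\lfloor s/(C'n\log d)\rfloor$ and $N=nm$. The constants can be chosen so that $1\le m\le d$, $N\ge1000d$ and $N\ge cs/\log d$.

*Encoding.* The server publishes independent $m\times d$ matrices $G_1,\dots,G_n$ with standard Gaussian entries. Agent $k$ rounds $G_k\Delta_k$ to an integer vector $y_k$.

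With probability $1-o(1)$, all entries have size $O(d)$. Then $y_k$ can be written as a string of $q\le s/n$ signs, provided $C'$ is large. An agent whose vector is out of range uses an arbitrary string.

Take
$$K=\Big\{(u_1,\dots,u_n)\in(\mathbb R^q)^n:\ \sum_k\|u_k\|_\infty\le1\Big\}.$$
Agent $k$ places its string in block $k$ and zeros elsewhere. A point of $fK$ has at most $f$ blocks of sup norm at least $1$. By reading signs, the server therefore recovers the strings of at least $n-2f\ge3n/4$ honest agents. Let $\tilde y_k$ denote the vectors it reads.

*Concentration.* For a $p\times d$ standard Gaussian matrix, the largest singular value is at most $\sqrt p+\sqrt d+t$. If $p\ge d$, the smallest is at least $\sqrt p-\sqrt d-t$. Each bound fails with probability at most $e^{-t^2/2}$. A union bound over the $2^n\le2^d$ sets of agents gives, with probability $1-o(1)$,
$$G_k^\top G_k\preceq Cd\,\mathrm{Id},\qquad\sum_kG_k^\top G_k\preceq4N\,\mathrm{Id},\qquad\sum_{k\in S}G_k^\top G_k\succeq\frac N4\,\mathrm{Id}\quad\text{for }|S|\ge\frac n2. \tag{14}$$

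Given such matrices and a set $S$ of honest agents, the vector $\sum_{k\in S}G_k^\top G_k(\Delta_k-\mu)$ is centered Gaussian with covariance at most $CdN\,\mathrm{Id}$. Rounding changes it by at most $N\le d\sqrt N$ in norm. Gaussian concentration and another union bound give, with probability $1-o(1)$,
$$\Big|\sum_{k\in S}G_k^\top(y_k-G_k\mu)\Big|\le C_2d\sqrt N\qquad\text{for every honest set }S. \tag{15}$$

*Decoding.* The server chooses a vector $\hat\mu$ and a set $\hat S$ of at least $3n/4$ blocks such that
$$\Big|\sum_{k\in S}G_k^\top(\tilde y_k-G_k\hat\mu)\Big|\le C_2d\sqrt N\qquad\text{for every }S\subseteq\hat S .$$
It outputs $0$ if there is no such pair. By (15), the true mean and the correctly read honest blocks form such a pair.

For any valid choice, the set $S$ of correctly read honest blocks in $\hat S$ has size at least $n/2$. Combining the two inequalities for this set with (14) gives
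$$\frac N4|\hat\mu-\mu|\le2C_2d\sqrt N .$$
Hence $|\hat\mu-\mu|\le Cd\sqrt{(\log d)/s}$, simultaneously for all $a\in fK$. ∎
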